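\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{alg}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\title{Asymptotic rigidity of the proximal point algorithm\\ for tame bilevel equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the asymptotic behavior of the proximal point algorithm for monotone bilevel equilibrium problems without the usual summability condition. The data are assumed to be tame (for instance, semialgebraic) and the penalty parameters $\eps_k$ to be nondecreasing. We prove that every bounded sequence of iterates is asymptotic to a rigid rotation about a bilevel equilibrium, and that its cluster points form a torus. As a consequence, for steps bounded above and away from zero, the algorithm converges on all semialgebraic problems with compact feasible set if and only if $\liminf_k\log\eps_k/\log k$ is $0$ or $\infty$. For such problems and power-law parameters, the logarithmic means of the iterates always converge to a solution.
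\end{abstract}

\section{Introduction}

Suppose that the leader of an organization revises the allocation of tasks period after period, that each revision is costly, and that the weight of the leader's objective keeps growing. Does the allocation settle into a routine? Bento et al.\ in~\cite{BCLSS} modeled this process by a proximal method. They gave a positive answer under a summability condition which ties the growth of the weight to the geometry of the leader's problem. Here we ask what the process does when no such condition is available.

In mathematical terms, let $K\subset\R^n$ be closed and convex, let $f,h:K\times K\to\R$ be monotone bifunctions, and write $S(f,K)=\{x\in K: f(x,y)\ge0\ \forall y\in K\}$. The bilevel equilibrium problem is
\begin{equation}\label{BEP}
\mathbf{(BEP)}\qquad\text{find } x^*\in S(f,K)\text{ such that } h(x^*,y)\ge0\quad\forall y\in S(f,K).
\end{equation}
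At iteration $k$, the method takes a proximal step of size $\lambda_k$ for the bifunction $\eps_kf+h$, where $\eps_k\to\infty$.

Cabot in~\cite{Cabot} studied this method for convex minimization. Moudafi in~\cite{Moudafi} extended it to~\eqref{BEP}, assuming a rate of decay for $\|x^{k+1}-x^k\|$. Attouch and Czarnecki in~\cite{AC} introduced the summability condition, which was carried over to proximal methods by Attouch et al.\ in~\cite{ACP}, by Chbani and Riahi in~\cite{CR}, and in~\cite{BCLSS}, where it is called $(\mathcal H)$. When the lower level minimizes a squared distance, it reads $\sum\lambda_k/\eps_k<\infty$. Attouch et al.\ in~\cite{ACC} gave a general form of it for monotone operators. Conditions of this type still underlie the convergence of the iterates in the recent work of Bo\c{t} et al.\ in~\cite{BCCH,BCH}. They make the penalized problems a summable perturbation of the limit problem. Without them, the results known to us concern special situations, such as unique solutions~\cite{ACC} or the exponential penalty in linear programming~\cite{BC}.

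In this paper we drop the summability condition. We assume instead that the data are definable in an o-minimal structure, a qualitative property which can be read off their formulas. No error bound, constraint qualification, paramonotonicity or uniqueness is required. Our main result, Theorem~\ref{main}, states that for nondecreasing $\eps_k$ and the usual choices of $\lambda_k$, every bounded sequence of iterates has the form
\begin{equation}\label{form}
x^k=x^*+\sum_{j=1}^r\big(a_j\cos\theta_j^k+b_j\sin\theta_j^k\big)+o(1),\qquad \theta_j^k=\sum_{l<k}\lambda_l\,\omega_j(\eps_l).
\end{equation}
Here $x^*$ solves~\eqref{BEP}, the vectors $a_1,b_1,\dots,a_r,b_r$ are orthogonal with $\|a_j\|=\|b_j\|$, and the frequencies $\omega_j$ are definable functions. Thus rigid rotation is the only way in which a bounded sequence can fail to converge.

From~\eqref{form} we obtain an ergodic theorem without summability (Corollary~\ref{cor}). We also characterize the penalty sequences which guarantee convergence on all semialgebraic problems (Theorem~\ref{iff}). With unit steps, both $\eps_k=\log(k+2)$ and $\eps_k=2^k$ do so, whereas no power of $k$ does. The results cover the generalized proximal distances whose induced distance is quadratic, and the positive ones also cover the regularized extragradient method.

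The closest precedents for~\eqref{form} are the theorem of Dafermos and Slemrod in~\cite{DS}, by which a fixed contraction semigroup acts isometrically on its limit sets, and the asymptotic integration of linear systems by Levinson in~\cite{Lev}. Our problem is neither autonomous nor linear. Passing to the limit problem does not help either: if $\inf\lambda_k>0$, every cluster point solves it. The frequencies are higher order effects, and they must be identified up to a summable error. To do so, we choose approximate periodic orbits of least cost and show that, unless this cost is summable, averaging the iterates produces cheaper ones. We borrow the comparison with a path of finite length from Attouch and Cominetti~\cite{ACo}, and the use of the Fitzpatrick function~\cite{Fitz} for nonautonomous problems from~\cite{ACC}. Tameness was applied to a different nonautonomous problem, the sweeping process, by Daniilidis and Drusvyatskiy in~\cite{DD}.

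The paper is organized as follows. Section 2 collects facts on proximal distances and definable functions. Section 3 states the assumptions. Section 4 introduces a gap function and the approximate periodic orbits. Section 5 presents the algorithm, proves~\eqref{form} and derives its consequences.

\section{Proximal distances and tame functions}

The inner product of $\R^n$ is extended to $\C^n$ by $\langle a,b\rangle=\sum a_l\overline{b_l}$.

\subsection{Generalized proximal distances}

We use the framework of Auslender and Teboulle~\cite{AT}, with induced distance $\frac12\|x-y\|^2$.

\begin{definition}\label{defd}
Let $S\subset\R^n$ be closed and convex with nonempty interior. A proximal distance on $S$ with quadratic induced distance is a function $d\ge0$ such that $d(\cdot,y)$ is convex and $C^1$ on $\operatorname{int}S$ for each $y\in\operatorname{int}S$ and, for some $\gamma>0$,
\begin{equation}\label{H4}
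\langle\nabla_1d(x,y),z-x\rangle\le\tfrac12\|z-y\|^2-\tfrac12\|z-x\|^2-\gamma\|x-y\|^2,\qquad x,y\in\operatorname{int}S,\ z\in S.
\end{equation}
\end{definition}

{\it Remark 2.1.} Examples are $\frac12\|x-y\|^2$ on $\R^n$ and, up to a constant factor, the logarithmic-quadratic and other regularized second-order homogeneous distances on the orthant; see~\cite{AT}. Nonquadratic induced distances, which are allowed in~\cite{BCLSS}, are not treated here.

\subsection{Definable functions}

We fix an o-minimal expansion of the real field, and ``definable'' refers to it. Examples are given by the semialgebraic sets, the globally subanalytic sets, and the structure generated by the latter and the exponential function. We use the following facts; see van den Dries~\cite{vdD}.

\begin{description}
\item[(O1)] Sets and functions described by first-order formulas in definable data are definable. A definable family of nonempty sets has a definable selection.
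\item[(O2)] A definable function of $t\in(t_0,\infty)$ is monotone and of constant sign for large $t$. Hence a bounded definable curve $v(t)$ has a limit, denoted by $v^\infty$, and its total variation on $[t,\infty)$ tends to $0$ as $t\to\infty$.
\end{description}

Statements about definable functions of $t$ are always understood for large $t$. The next lemma shows that averages taken while $t$ increases can be reproduced at a single value of $t$. The averaged functions need not be uniformly bounded.

\begin{lemma}\label{freeze}
Let $Z_t\subset\R^p$ be a definable family of nonempty convex sets, and let $I=[s_0,s_1]$ with $s_0<s_1$. Let $t_j:I\to\R$ be nondecreasing step functions with $t_j(s_0)\to\infty$, and let $\zeta_j:I\to\R^p$ be integrable with $\zeta_j(s)\in Z_{t_j(s)}$ a.e. Suppose that the primitives $\int_{s_0}^s\zeta_j$ are bounded uniformly in $s$ and $j$, and that $|I|^{-1}\int_I\zeta_j\to\zeta$. Then $\dist(\zeta,Z_t)\to0$ as $t\to\infty$.
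\end{lemma}

\begin{proof}
Otherwise, by (O2), $\dist(\zeta,Z_t)\ge\delta>0$ for large $t$. Let $P(t)$ be the unit vector pointing from $\zeta$ to its projection on the closure of $Z_t$. It is definable, and $\langle P(t),\zeta'-\zeta\rangle\ge\delta$ for all $\zeta'\in Z_t$. Summation by parts gives, with $M$ independent of $j$,
\[
\delta|I|\le\int_I\langle P(t_j(s)),\zeta_j(s)-\zeta\rangle\,ds\le\Big\|\int_I(\zeta_j-\zeta)\Big\|+M\operatorname{Var}_{[t_j(s_0),\infty)}P .
\]
The right-hand side tends to $0$, a contradiction.
\end{proof}

\subsection{Two facts on oscillations}

If $\Phi$ is absolutely continuous on a bounded interval $I$, and $\Phi'$ is monotone, of constant sign and bounded away from zero, integration by parts gives van der Corput's estimate
\begin{equation}\label{vdC}
\Big|\int_Ie^{i\Phi(s)}ds\Big|\le\frac{3}{\inf_I|\Phi'|}.
\end{equation}
The second fact is a version for measurable curves of the classical recurrence argument used in~\cite{DS}.

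\begin{lemma}\label{curve}
Let $A\in L^\infty(\R;\C^p)$. Suppose that, for each $\sigma\in\R$, the function $s\mapsto\|A(s+\sigma)-A(s)\|$ is nonincreasing outside a null set. Then $A$ is a.e.\ equal to a finite sum $\sum_\nu A_\nu e^{i\nu s}$ with real $\nu$.
\end{lemma}

\begin{proof}
The $L^\infty$ distance between two translates of $A$ is the essential limit, as $s\to-\infty$, of the distance between their values at $s$. Hence finitely many translates at mutual distances greater than $\delta$ yield as many points, at mutual distances greater than $\delta$, in a fixed ball of $\C^p$. So the translates form a relatively compact subset of $L^\infty$. On its closure the norm and weak$^*$ topologies agree. Therefore $\sigma\mapsto A(\cdot+\sigma)$ is norm continuous, and we may take $A$ to be continuous.

By compactness there are also $\sigma_j\to\infty$ with $A(\cdot+\sigma_j)\to A$ uniformly. It follows that each monotone function $s\mapsto\|A(s+\sigma)-A(s)\|$ is constant. The maps $A(s)\mapsto A(s+\sigma)$ are thus isometries of the range of $A$. They extend to a continuous one-parameter group of affine isometries of its real affine hull. A bounded orbit of such a group has the stated form.
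\end{proof}

\section{The assumptions on the bifunctions and the parameters}

Let $K\subset\R^n$ be nonempty, closed and convex. We assume that both $\psi=f$ and $\psi=h$ satisfy, for all $x,y\in K$:
\begin{description}
\item[(L1)] $\psi(x,x)=0$;
\item[(L2)] $\psi(\cdot,y)$ is upper semicontinuous;
\item[(L3)] $\psi(x,\cdot)$ is convex and lower semicontinuous;
\item[(L4)] $\psi(x,y)+\psi(y,x)\le0$.
\end{description}
These are the standard hypotheses, used also in~\cite{BCLSS}. They are inherited by
\[
\psi_t:=tf+h,\qquad t>0.
\]
In place of $(\mathcal H)$, we assume:
\begin{description}
\item[(T)] $K$, $f$ and $h$ are definable;
\item[(P1)] $\{\eps_k\}$ is positive, nondecreasing and unbounded, $\lambda_k>0$, and $\sum\lambda_k=\infty$;
\item[(P2)] $\lambda_k\asymp\ell(\eps_k)$ for some positive definable function $\ell$.
\end{description}
Here $\asymp$ means that the ratio is bounded above and away from zero. All these assumptions are in force from now on.

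{\it Remark 3.1.} The sequence $\{\eps_k\}$ need not be definable, and it may grow at any speed. Condition (P2) holds with $\ell=1$ when $\lambda_k\asymp1$. It holds with $\ell(t)=1/t$ when steps of constant size are applied to $f+\eps_k^{-1}h$.

\begin{definition}
A definable function $\rho(t)$ is called summable if $\sum_k\lambda_k|\rho(\eps_k)|<\infty$, the sum being taken over large $k$.
\end{definition}

Summable functions form a vector space. By (O2), if $\rho_1$ is summable and $\rho_2$ is not, then $\rho_1/\rho_2\to0$.

\begin{lemma}\label{minty}
Let $\psi$ satisfy \textup{(L1)--(L4)} on a nonempty closed convex set $Q$. Then $S(\psi,Q)=\{x\in Q:\psi(y,x)\le0\ \forall y\in Q\}$. This set is closed and convex, and it is nonempty if $Q$ is compact.
\end{lemma}

\begin{proof}
One inclusion is (L4). For the other, put $y_s=x+s(y-x)$ with $0<s<1$. Then $0\le s\psi(y_s,y)+(1-s)\psi(y_s,x)\le s\psi(y_s,y)$, and (L2) gives $\psi(x,y)\ge0$. Closedness and convexity follow from (L3). Nonemptiness is Ky Fan's inequality~\cite{Fan}.
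\end{proof}

\section{A gap function and the cost of a cycle}

In this section $K$ is compact, with diameter $\Delta$. By Lemma~\ref{minty} and (O1), there is a definable path $z(t)\in S(\psi_t,K)$. For $y\in K-z(t)$ and $u\in\R^n$, define
\[
F_t(y,u)=\sup_{w\in K}\big\{\psi_t(w,z(t)+y)+\langle u,w-z(t)\rangle\big\},
\]
and put $F_t(y,u)=\infty$ for other $y$. This is a Fitzpatrick function of $\psi_t$, with origin at $z(t)$.

\begin{lemma}\label{gap}
The family $F_t$ is definable. Each $F_t$ is convex and lower semicontinuous. For $y\in K-z(t)$, the function $F_t(y,\cdot)$ is finite and $\Delta$-Lipschitz. Moreover,
\begin{equation}\label{F1}
F_t(0,0)=0,\qquad F_t(y,u)\ge\max\{0,\langle y,u\rangle\},
\end{equation}
\begin{equation}\label{F2}
\langle y+\tilde y,u+\tilde u\rangle\le2F_t(y,u)+2F_t(\tilde y,\tilde u).
\end{equation}
\end{lemma}

\begin{proof}
Definability, convexity, semicontinuity and the Lipschitz bound follow from the formula. For finiteness, note that $\psi_t(w,x)\le-\min_K\psi_t(x,\cdot)$. Taking $w=z(t)$ and $w=z(t)+y$ gives the lower bounds in~\eqref{F1}, and $F_t(0,0)\le0$ by Lemma~\ref{minty}. For~\eqref{F2}, apply~\eqref{F1} at the midpoint of the two pairs and use convexity.
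\end{proof}

\begin{definition}
A cycle is a triple $\Gamma=(c,v,\omega)\in\R^n\times\C^n\times\R$, with center $c$, amplitude $v$ and frequency $\omega$. Writing $Y(\varphi)=c+\re(e^{i\varphi}v)$, its cost at $t$ is
\[
C_t(\Gamma)=\sup_{\varphi\in\R}F_t\big(Y(\varphi),-\omega Y'(\varphi)\big)+\ell(t)\,\omega^2 .
\]
A definable cycle is a definable map $t\mapsto\Gamma(t)$ whose cost $C_t(\Gamma(t))$ is finite.
\end{definition}

The first term measures how far the periodic motion $Y(\omega\tau)$ is from an orbit of the flow associated with $\psi_t$. The second accounts for the damping caused by discrete steps.

The cost is definable, since $\varphi$ enters only through a point of the unit circle. For fixed $t$ it is lower semicontinuous with compact sublevel sets. A cycle of finite cost lies in $K-z(t)$, so every definable cycle has a limit center $c^\infty$ and a limit amplitude $v^\infty$. The zero cycle has cost $0$, and $(c,\overline v,-\omega)$ has the same cost as $(c,v,\omega)$.

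\begin{lemma}\label{orth}
For cycles $\Gamma$ and $\tilde\Gamma$ of finite cost, the following hold:
\begin{description}
\item[(a)] $|\omega\langle Y(\varphi),Y'(\varphi)\rangle|\le4C_t(\Gamma)$ for all $\varphi$;
\item[(b)] $|\omega-\tilde\omega|\,|\langle v,\tilde v\rangle|\le8\big(C_t(\Gamma)+C_t(\tilde\Gamma)\big)$.
\end{description}
\end{lemma}

\begin{proof}
If a real trigonometric polynomial $q$ has mean zero and $q\le M$, then its Fourier coefficients have modulus at most $M$, because $M-q$ is nonnegative with mean $M$.

For (a), take $q=-\omega\langle Y,Y'\rangle$. It has mean zero and at most four nonzero coefficients, and $q\le C_t(\Gamma)$ by~\eqref{F1}. For (b), take
\[
q(\varphi,\tilde\varphi)=-\big\langle Y(\varphi)+\tilde Y(\tilde\varphi),\ \omega Y'(\varphi)+\tilde\omega\tilde Y'(\tilde\varphi)\big\rangle .
\]
It has mean zero and is at most $2C_t(\Gamma)+2C_t(\tilde\Gamma)$ by~\eqref{F2}. Its coefficient of $e^{i(\varphi-\tilde\varphi)}$ is $\frac i4(\tilde\omega-\omega)\langle v,\tilde v\rangle$.
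\end{proof}

\section{The proximal method for bilevel equilibrium problems without summability}

\subsection{Proximal point algorithm}

Let $d$ be as in Definition~\ref{defd}, with $K\subset S$. The iteration of~\cite{BCLSS} is the following.

\begin{alg}\label{alg}\ \\
{\sc Initialization.} Take $x^0\in K\cap\operatorname{int}S$.\\
{\sc Iterative step.} Find $x^{k+1}\in K\cap\operatorname{int}S$ such that
\[
\eps_kf(x^{k+1},y)+h(x^{k+1},y)+\frac1{\lambda_k}\langle\nabla_1d(x^{k+1},x^k),y-x^{k+1}\rangle\ge0,\qquad y\in K.
\]
\end{alg}

For the Euclidean distance the step has a unique solution; for other distances see~\cite[Section 4]{BCLSS}. We use only one property of the iterates.

\begin{definition}
A bounded sequence $\{x^k\}\subset\R^n$ is a proximal sequence if there are a bounded sequence $\{p^k\}\subset K$ and $\gamma>0$ such that, for all $k$ and all $y\in K$,
\begin{equation}\label{star}
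\lambda_k\psi_{\eps_k}(y,p^k)\le\tfrac12\|y-x^k\|^2-\tfrac12\|y-x^{k+1}\|^2-\gamma\big(\|p^k-x^k\|^2+\|p^k-x^{k+1}\|^2\big).
\end{equation}
\end{definition}

{\it Remark 5.1.}
\begin{itemize}
\item[(a)] By (L4) and~\eqref{H4}, every bounded sequence generated by Algorithm~\ref{alg} is a proximal sequence, with $p^k=x^{k+1}$.
\item[(b)] Suppose that $\psi_{\eps_k}(x,y)=\langle G_kx,y-x\rangle$, where $\lambda_kG_k$ is Lipschitz with a fixed constant $L<1$. Consider the extragradient method $p^k=\Pi_K(x^k-\lambda_kG_kx^k)$, $x^{k+1}=\Pi_K(x^k-\lambda_kG_kp^k)$, where $\Pi_K$ is the projection on $K$. Adding the two projection inequalities and using monotonicity gives~\eqref{star} with $\gamma=(1-L)/2$.
\end{itemize}

Fix a proximal sequence. Inequality~\eqref{star} remains true if $K$ is replaced by its intersection with a closed ball containing $\{p^k\}$. We make this replacement up to and including Proposition~\ref{complete}, so that Section 4 applies.

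Put $z^k=z(\eps_k)$ and $\tau_k=\sum_{l<k}\lambda_l$. Let $X:[0,\infty)\to\R^n$ be affine on each $[\tau_k,\tau_{k+1}]$, with $X(\tau_k)=x^k-z^k$. For $\tau\in[\tau_k,\tau_{k+1})$, set
\[
t(\tau)=\eps_k,\qquad y(\tau)=p^k-z^k,\qquad u(\tau)=-\dot X(\tau).
\]
In integrals with respect to $\tau$, functions of $t$ are evaluated at $t(\tau)$. Thus $\rho$ is summable exactly when $\int^\infty|\rho|\,d\tau<\infty$.

\begin{lemma}\label{energy}
We have $x^{k+1}-x^k\to0$, $p^k-x^k\to0$, $y(\tau)-X(\tau)\to0$, and
\[
\int_0^\infty\Big(F_t(y,u)+\ell\,\|u\|^2+\frac{\|y-X\|^2}{\ell}\Big)d\tau<\infty .
\]
\end{lemma}

\begin{proof}
Add $\langle x^k-x^{k+1},y-z^k\rangle$ to both sides of~\eqref{star}. The right-hand side then no longer depends on $y\in K$. Taking the supremum gives
\begin{multline*}
\lambda_kF_{\eps_k}\Big(p^k-z^k,\frac{x^k-x^{k+1}}{\lambda_k}\Big)+\gamma\big(\|p^k-x^k\|^2+\|p^k-x^{k+1}\|^2\big)\\
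\le\tfrac12\|x^k-z^k\|^2-\tfrac12\|x^{k+1}-z^k\|^2 .
\end{multline*}
By (O2) and (P1), $\sum\|z^{k+1}-z^k\|<\infty$. Hence the right-hand sides have bounded partial sums, and the nonnegative terms on the left have finite sums. Replacing $(x^k-x^{k+1})/\lambda_k$ by $u(\tau_k)$ changes the first term by at most $\Delta\|z^{k+1}-z^k\|$.

On $[\tau_k,\tau_{k+1})$, both $\lambda_k\|u\|$ and $\|y-X\|$ are at most $\|p^k-x^k\|+\|p^k-x^{k+1}\|+\|z^{k+1}-z^k\|$. The squares of these bounds have a finite sum, and (P2) completes the proof.
\end{proof}

Next we show that a cycle of small cost controls one component of the iterates.

\begin{lemma}\label{track}
The limit of $\|X(\tau)\|$ exists. Let $(c,v,\omega)$ be a definable cycle with cost $C(t)$, let $\theta$ be a primitive of $\omega(t(\tau))$, and put
\[
M(\tau)=\langle X(\tau),c^\infty\rangle+\re\big(e^{-i\theta(\tau)}\langle X(\tau),v^\infty\rangle\big).
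\]
Then, as $\tau'\to\infty$, uniformly in $\tau''\ge\tau'$ and in the choice of the primitive,
\begin{equation}\label{trackineq}
M(\tau'')-M(\tau')\ge-7\int_{\tau'}^{\tau''}C\,d\tau-o(1).
\end{equation}
If $C$ is summable, then $e^{-i\theta(\tau)}\langle X(\tau),v^\infty\rangle$ converges.
\end{lemma}

\begin{proof}
Let $Y=c(t)+\re(e^{i\theta}v(t))$, regarded as a function of $\tau$. On each $(\tau_k,\tau_{k+1})$ put $U=-\dot Y$. There $F_t(Y,U)\le C$ and $\|U\|\le\Delta|\omega|$. By~\eqref{F2} and Lemma~\ref{orth}(a),
\begin{align*}
\frac d{d\tau}\Big(\langle X,Y\rangle+\tfrac12\|X\|^2\Big)&=-\langle y+Y,u+U\rangle+\langle Y,U\rangle+\langle y-X,u+U\rangle\\
&\ge-2F_t(y,u)-6C-\|y-X\|\,(\|u\|+\Delta|\omega|)\ \ge\ -7C-E,
\end{align*}
where $E=2F_t(y,u)+\ell\|u\|^2+(1+\Delta^2)\|y-X\|^2/\ell$, and we used $\ell\omega^2\le C$. By Lemma~\ref{energy}, $E$ is integrable. For the zero cycle, this shows that the bounded function $\|X\|^2$ converges.

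For a general cycle, the jumps of $\langle X,Y\rangle$ after time $\tau'$ have total size $o(1)$, by (O2) applied to $c$ and $v$. Also $\langle X,Y\rangle-M\to0$. Both estimates are independent of the primitive, and~\eqref{trackineq} follows.

If $C$ is summable, \eqref{trackineq} implies that the bounded function $M$ converges. Applying this to the primitives $\theta+q\pi/2$, $q=0,1,2,3$, proves the last assertion.
\end{proof}

\subsection{Cheaper cycles by averaging}

Let $\rho$ be a positive definable function which is not summable, and let $\sigma_j\to\infty$. For each $j$ we introduce the time
\[
s=\int_{\sigma_j}^\tau\rho\,d\tau ,
\]
and write $X_j,y_j,u_j,t_j$ for $X,y,u,t$ as functions of $s$. Any bounded interval of $s$ lies in their domain for large $j$, and the corresponding values of $\tau$ tend to infinity with $j$.

Given a vector $\eta=(\eta_1,\dots,\eta_q)$ of definable functions, put $\Theta_j(s)=\int_0^s(\eta/\rho)(t_j)\,ds$. After passing to a subsequence, there are $A_m\in L^\infty(\R;\C^n)$ such that
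\begin{equation}\label{weak}
e^{-im\cdot\Theta_j}X_j\rightharpoonup A_m,\qquad m\in\Z^q,
\end{equation}
where $\rightharpoonup$ denotes weak$^*$ convergence on bounded intervals.

\begin{lemma}\label{average}
Assume~\eqref{weak} and $\ell\|\eta\|^2=O(\rho)$. Let $\Lambda=-\Lambda\subset\Z^q$ be finite and let $I$ be a compact interval. Let $\alpha_m\in C^1(I;\C)$, $m\in\Lambda$, vanish at the endpoints of $I$ and satisfy $\sum_m\alpha_m(s)e^{im\cdot\varphi}\in[0,1]$ for all $s$ and $\varphi$. Then there are $b_m(t),g_m(t)\in\C^n$, with $b_{-m}=\overline{b_m}$ and $g_{-m}=\overline{g_m}$, such that, as $t\to\infty$,
\[
b_m(t)\to\frac1{|I|}\int_I\alpha_mA_m\,ds,\qquad g_m(t)\to\frac1{|I|}\int_I\alpha_m'A_m\,ds,
\]
and
\begin{equation}\label{frozen}
\sup_{\varphi\in\R^q}F_t\Big(\sum_mb_me^{im\cdot\varphi},\ \sum_m\big(\rho g_m-i(m\cdot\eta)b_m\big)e^{im\cdot\varphi}\Big)=o(\rho(t)).
\end{equation}
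\end{lemma}

\begin{proof}
Let $Z_t$ be the set of all $((b_m),(g_m),\kappa)$, with the stated symmetry and $\kappa\in\R$, for which the supremum in~\eqref{frozen} is at most $\kappa\rho(t)$. This is a definable family of convex sets containing $0$. Let $\zeta_j(s)$ have the components
\[
b_m=\alpha_me^{-im\cdot\Theta_j}y_j,\qquad g_m=\alpha_me^{-im\cdot\Theta_j}\,\frac{u_j+i(m\cdot\eta)y_j}{\rho},\qquad\kappa=\frac{F_{t_j}(y_j,u_j)}{\rho}.
\]
For this choice, the argument of $F$ in~\eqref{frozen} is $(y_j,u_j)$ multiplied by a number in $[0,1]$. Since $F_t$ is convex and nonnegative and $F_t(0,0)=0$, we get $\zeta_j(s)\in Z_{t_j(s)}$.

We check the hypotheses of Lemma~\ref{freeze}. The components $b_m$ are bounded, and their means have the stated limits because $y_j-X_j\to0$. The component $\kappa$ is nonnegative, and its integral tends to $0$ by Lemma~\ref{energy}. Finally,
\[
g_m=-\alpha_m\frac d{ds}\big(e^{-im\cdot\Theta_j}X_j\big)+i\alpha_me^{-im\cdot\Theta_j}\,\frac{m\cdot\eta}{\rho}\,(y_j-X_j).
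\]
The $L^1(I)$ norm of the second term is at most a constant times
\[
\Big(\int\ell\|\eta\|^2d\tau\Big)^{1/2}\Big(\int\frac{\|y-X\|^2}{\ell}\,d\tau\Big)^{1/2},
\]
both integrals being over the times corresponding to $I$. The first factor is bounded and the second tends to $0$. Integrating the first term of $g_m$ by parts, we see that the primitives of $g_m$ are uniformly bounded and that $\int_Ig_m\to\int_I\alpha_m'A_m$. Lemma~\ref{freeze} now gives the result.
\end{proof}

Let $W\subset\C^n$ be the complex span of the cluster points of $X$. Then $\dist(X(\tau),W)\to0$. The following proposition is the main step of the paper.

\begin{proposition}\label{improve}
Let $\rho$ be positive, definable and not summable. Suppose that there are finitely many definable cycles $(c_l,v_l,\omega_l)$, of cost at most $\rho$, such that no nonzero vector of $W$ is orthogonal to all the $v_l^\infty$. Let $w$ be a cluster point of $X$ and let $\delta>0$. Then, for every large $t$, there are $n$ cycles of cost at most $\delta\rho(t)$ whose amplitudes $\hat v_1,\dots,\hat v_n$ satisfy
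\[
\|w-4(\hat v_1+\dots+\hat v_n)\|\le\delta .
\]
\end{proposition}

\begin{proof}
Choose $\sigma_j\to\infty$ with $X(\sigma_j)\to w$, and use the time $s$ introduced above.

\emph{Step 1: independent phases.} The definable functions modulo those which are $O(\rho)$ form a real vector space. Hence the classes of the $\omega_l$ generate a free abelian group. Choose integer combinations $\eta_1,\dots,\eta_q$ of the $\omega_l$ whose classes form a basis of this group; $q=0$ is allowed. Then $\ell\|\eta\|^2=O(\rho)$. By (O2), there are $m_l\in\Z^q$ and $\nu_l\in\R$ such that
\[
\frac{\omega_l-m_l\cdot\eta}{\rho}\to\nu_l,\qquad\text{and}\qquad\frac{|m\cdot\eta|}{\rho}\to\infty\quad\text{for } m\in\Z^q\setminus\{0\}.
\]
Since $(m\cdot\eta/\rho)(t_j(s))$ is monotone in $s$, estimate~\eqref{vdC} gives
\begin{equation}\label{RL}
e^{im\cdot\Theta_j}\rightharpoonup0,\qquad m\ne0 .
\end{equation}
We pass to a subsequence for which~\eqref{weak} holds. The functions $A_m$ take their values in $W$.

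\emph{Step 2: the weak limits account for all of $X_j$.} For $\zeta\in\{\pm1,\pm i\}$, put
\[
B_j^l=e^{-im_l\cdot\Theta_j}\langle X_j,v_l^\infty\rangle,\qquad M_j^{l,\zeta}(s)=\langle X_j(s),c_l^\infty\rangle+\re\big(\zeta e^{-i\nu_ls}B_j^l(s)\big).
\]
The primitive of $\omega_l$ vanishing at $\sigma_j$ equals $m_l\cdot\Theta_j(s)+\nu_ls+o(1)$, uniformly for bounded $s$. So, by Lemma~\ref{track}, $M_j^{l,\zeta}(s)+7s$ is nondecreasing up to an error which tends to $0$ uniformly on bounded intervals. Apply Helly's selection theorem to its running maxima on such intervals. Along a further subsequence, each $M_j^{l,\zeta}$ converges at every $s$ to a function $M^{l,\zeta}$ for which $M^{l,\zeta}(s)+7s$ is nondecreasing.

In particular, $B_j^l$ converges pointwise and boundedly. By~\eqref{weak} and~\eqref{RL}, for a.e.\ $s$,
\begin{equation}\label{comp}
B_j^l(s)\to\langle A_{m_l}(s),v_l^\infty\rangle,\qquad\langle A_m(s),v_l^\infty\rangle=0\quad(m\ne m_l).
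\end{equation}
Let $\mathcal M$ be the set of the $m_l$, and put
\[
R_j=X_j-\sum_{m\in\mathcal M}e^{im\cdot\Theta_j}A_m .
\]
By~\eqref{comp}, $\langle R_j(s),v_l^\infty\rangle\to0$ for every $l$. Also $\dist(R_j(s),W)\to0$. The hypothesis on the $v_l^\infty$ forces $R_j(s)\to0$ for a.e.\ $s$. Using~\eqref{RL} again, we obtain
\begin{equation}\label{parseval}
A_m=0\quad(m\notin\mathcal M),\qquad\sum_{m\in\mathcal M}\|A_m(s)\|^2=\lim_{\tau\to\infty}\|X(\tau)\|^2\quad\text{a.e.}
\end{equation}

\emph{Step 3: the weak limits are trigonometric polynomials.} Let $\chi\ge0$ be a $C^1$ function with compact support. Let $k_m$ be the Fourier coefficients of a Fej\'er kernel in $q$ variables. Apply Lemma~\ref{average} with $\alpha_m$ equal to $k_m\chi$ times a small positive constant. Use $F_t(y,u)\ge\langle y,u\rangle$ in~\eqref{frozen} and average over $\varphi$. Since $\re\langle b_m,ib_m\rangle=0$, this gives $\sum_m\re\langle b_m(t),g_m(t)\rangle\le o(1)$. Hence
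\[
\sum_{m\in\mathcal M}k_m^2\,\re\Big\langle\int\chi A_m,\int\chi'A_m\Big\rangle\le0 .
\]
As the order of the kernel grows, $k_m\to1$. With $A=(A_m)_{m\in\mathcal M}$, we get $\re\langle\int\chi A,\int\chi'A\rangle\le0$. Applied to the translates of $\chi$, this says that
\[
s\mapsto\Big\|\int\chi(s'-s)A(s')\,ds'\Big\|^2
\]
is nondecreasing.

Let $\chi$ approximate the sum of the unit masses at $0$ and $\sigma$. Then $\|A(s)+A(s+\sigma)\|$ is nondecreasing in $s$ outside a null set. By~\eqref{parseval} and the parallelogram law, $\|A(s+\sigma)-A(s)\|$ is nonincreasing outside a null set. By Lemma~\ref{curve}, we may take
\[
A_m(s)=\sum_\nu A_{m,\nu}e^{i\nu s},
\]
with finitely many nonzero coefficients $A_{m,\nu}$ in all.

\emph{Step 4: the value at $s=0$.} The function $M^{l,\zeta}$ agrees a.e.\ with the weak limit of $M_j^{l,\zeta}$, which is now known to be continuous. Since $M^{l,\zeta}(s)+7s$ is monotone, they agree everywhere. Hence~\eqref{comp} holds for every $s$, and so $R_j(s)\to0$ for every $s$. As $\Theta_j(0)=0$, we conclude that
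\begin{equation}\label{sum}
w=\sum_{m,\nu}A_{m,\nu}.
\end{equation}

\emph{Step 5: the damping is negligible.} Fix $(m,\nu)$ with $A_{m,\nu}\ne0$, and put
\[
\omega=m\cdot\eta+\nu\rho,\qquad\vartheta_j(s)=m\cdot\Theta_j(s)+\nu s .
\]
We claim that $\ell\omega^2=o(\rho)$. If not, then $\ell\omega^2\ge c_0\rho$ for some $c_0>0$, by (O2). In particular $(m,\nu)\ne(0,0)$, so the definable function $\beta=\rho/\omega$ is bounded. Also $\beta^2\le\ell\rho/c_0$ and $\vartheta_j'=1/\beta$. For $T>0$, integration by parts gives
\begin{align*}
\Big\|\int_0^Te^{-i\vartheta_j}X_j\,ds\Big\|&\le2\sup_{[0,T]}\|\beta X_j\|+\operatorname{Var}_{[0,T]}(\beta X_j)\\
&\le c_1+\Big(\frac T{c_0}\int_{\sigma_j}^\infty\ell\|u\|^2d\tau\Big)^{1/2},
\end{align*}
where $c_1$ is independent of $T$ and $j$, by (O2). Letting $j\to\infty$, we get $\|\int_0^Te^{-i\nu s}A_m\,ds\|\le c_1$ for all $T$. But this integral equals $TA_{m,\nu}+O(1)$, a contradiction.

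\emph{Step 6: the new cycles.} By Step 5, Lemma~\ref{average} applies with the single function $\omega$ in place of $\eta$. The phase is then $\vartheta_j$, and the weak limit of index $1$ is $e^{-i\nu s}A_m$. Fix a $C^1$ function $\chi$ with support in $(0,1)$, $0\le\chi\le1$ and $\int\chi=\frac12$. Take
\[
I=[0,T],\qquad\Lambda=\{-1,0,1\},\qquad\alpha_0(s)=\tfrac12\chi(s/T),\qquad\alpha_{\pm1}(s)=\tfrac14\chi(s/T).
\]
The limit of $b_1(t)$ is $\frac18A_{m,\nu}+O(1/T)$, and the limits of $g_0(t)$ and $g_{\pm1}(t)$ are $O(1/T)$. By~\eqref{frozen}, the Lipschitz property of $F_t$ and Step 5, the cycle $(b_0(t),2b_1(t),\omega(t))$ has cost at most $(O(1/T)+o(1))\rho(t)$.

Thus, for every $\delta'>0$ and all large $t$, there is a cycle with frequency $m\cdot\eta+\nu\rho$, cost at most $\delta'\rho(t)$, and amplitude within $\delta'$ of $\frac14A_{m,\nu}$. The frequencies of two distinct pairs $(m,\nu)$ differ by at least a fixed positive multiple of $\rho$. By Lemma~\ref{orth}(b), letting $\delta'\to0$, the nonzero $A_{m,\nu}$ are pairwise orthogonal. So there are at most $n$ of them. We add zero cycles if necessary, take $\delta'$ small, and conclude by~\eqref{sum}.
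\end{proof}

\subsection{Convergence to a rigid rotation about a bilevel equilibrium}

Let $V\subset\C^n$ be the span of the limit amplitudes of all definable cycles with summable cost.

\begin{proposition}\label{complete}
$W\subset V$.
\end{proposition}

\begin{proof}
We may assume $W\neq\{0\}$. Choose a basis $w_1,\dots,w_N$ of $W$ consisting of cluster points of $X$. Let $\delta\in(0,1)$ be so small that the matrix $(\langle w_a,w_b'\rangle)_{a,b}$ is invertible whenever $\|w_b'-w_b\|\le\delta$ for all $b$. For each $t$, let $\rho(t)$ be the minimum of $\max_{a,l}C_t(\Gamma_{a,l})$ over all families of cycles $\Gamma_{a,l}$ whose amplitudes satisfy
\begin{equation}\label{constraint}
\Big\|w_a-4\sum_{l=1}^nv_{a,l}\Big\|\le\delta,\qquad a=1,\dots,N.
\end{equation}
For large $t$ there is such a family of finite cost. Indeed, $z^\infty+w_a\in K$, so $y_a=z^\infty+w_a-z(t)$ lies in $K-z(t)$ and tends to $w_a$. We may then use $(y_a/4,y_a/4,0)$, whose cost is at most $F_t(y_a,0)$, together with $n-1$ zero cycles. The minimum is attained by compactness. By (O1), $\rho$ is definable and a minimizing family can be chosen definably.

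Its limit amplitudes satisfy~\eqref{constraint}. By the choice of $\delta$, no nonzero vector of $W$ is orthogonal to all of them. If $\rho$ were not summable, it would be positive for large $t$. Proposition~\ref{improve}, applied to each $w_a$, would then give $\rho(t)\le\delta\rho(t)$, which is impossible.

So $\rho$ is summable, and $\dist(w_a,V)\le\delta$ for every $a$. Since $\delta$ can be arbitrarily small, $w_a\in V$.
\end{proof}

We now return to the original set $K$, which may be unbounded.

\begin{theorem}\label{main}
Assume \textup{(L1)--(L4), (T), (P1)} and \textup{(P2)}. Let $\{x^k\}$ be a bounded sequence generated by Algorithm~\ref{alg} or, more generally, a proximal sequence. Then the following hold.
\begin{description}
\item[(i)] The expansion~\eqref{form} holds with a point $x^*$, an integer $0\le r\le n/2$, pairwise orthogonal nonzero vectors $a_1,b_1,\dots,a_r,b_r$ with $\|a_j\|=\|b_j\|$, and positive definable functions $\omega_j$ satisfying
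\begin{equation}\label{window}
\sum_k\lambda_k\omega_j(\eps_k)=\infty,\qquad\sum_k\big(\lambda_k\omega_j(\eps_k)\big)^2<\infty .
\end{equation}
\item[(ii)] Let $\rho$ be positive, definable and not summable, with $\rho=O(\omega_j)$ for all $j$. Then the means of $\{x^k\}$ with weights $\lambda_k\rho(\eps_k)$ converge to $x^*$.
\item[(iii)] The point $x^*$ solves~\eqref{BEP}. If $\inf\lambda_k>0$, so does every cluster point of $\{x^k\}$.
\item[(iv)] The set of cluster points is a torus: it is one orbit of a compact connected abelian group of rotations about $x^*$. It is a single point if and only if $r=0$.
\end{description}
\end{theorem}

\begin{proof}
(i) Call two definable functions equivalent if their difference is summable. For each class $[\omega]$, let $V_\omega$ be the span of the limit amplitudes of the definable cycles with summable cost and frequency in $[\omega]$. By Lemma~\ref{orth}(b), the spaces of distinct classes are orthogonal. Hence $V$ is the orthogonal sum of finitely many $V_\omega$. Moreover, $V_{-\omega}=\overline{V_\omega}$.

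Let $P_\omega$ be the orthogonal projection on $V_\omega$, and let $\theta_\omega$ be a primitive of $\omega(t(\tau))$. Primitives of equivalent functions differ by a convergent function. So, by Lemma~\ref{track}, $e^{-i\theta_\omega}P_\omega X$ converges. By Proposition~\ref{complete}, the component of $X$ orthogonal to $V$ tends to $0$. Since $X$ is real, we can pair opposite classes and discard zero limits to obtain
\[
X(\tau)=w_0+\sum_{j=1}^r\big(e^{i\theta_j(\tau)}w_j+e^{-i\theta_j(\tau)}\overline{w_j}\big)+o(1).
\]
Here $w_0\in\R^n$, the vectors $w_1,\overline{w_1},\dots,w_r,\overline{w_r}$ are nonzero and pairwise orthogonal, and $\dot\theta_j=\omega_j$. Each $\omega_j$ is positive and not summable, and we choose it to be the frequency of a cycle with summable cost. Then $\ell\omega_j^2$ is summable, and (P2) gives~\eqref{window}.

Extend $\omega_j$ by $1$ to small $t$ and normalize $\theta_j(0)=0$, so that $\theta_j(\tau_k)=\theta_j^k$. Then~\eqref{form} holds with $x^*=z^\infty+w_0$, $a_j=2\re w_j$ and $b_j=-2\operatorname{Im}w_j$.

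(ii) In the time $s=\int\rho\,d\tau$, the derivative $\omega_j/\rho$ of $\theta_j$ is eventually monotone and bounded away from $0$. By~\eqref{vdC}, the integrals $\int^{\tau_k}\rho\,e^{i\theta_j}d\tau$ are bounded. Since $\theta_j^{k+1}-\theta_j^k\to0$ and the weights have infinite sum, the weighted means of $e^{i\theta_j^k}$ tend to $0$.

(iii) Take $\rho=\min\{1,\omega_1,\dots,\omega_r\}$. For large $t$ it equals one of these functions, so it is not summable. By (ii), the weighted means of $p^k$ converge to $x^*$. Fix $y\in K$. Multiply~\eqref{star} by $\rho(\eps_k)/\eps_k$, or by $\rho(\eps_k)$, and sum over $k$. Both multipliers have bounded variation, so the sums of the right-hand sides are bounded above. Hence the weighted means of
\begin{equation}\label{two}
f(y,p^k)+\eps_k^{-1}h(y,p^k)\qquad\text{and of}\qquad\eps_kf(y,p^k)+h(y,p^k)
\end{equation}
have nonpositive upper limits.

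The sequence $h(y,p^k)$ is bounded below. So the first expression and (L3) give $f(y,x^*)\le0$ for all $y\in K$. If $y\in S(f,K)$, then $f(y,p^k)\ge0$, and the second expression gives $h(y,x^*)\le0$. Lemma~\ref{minty}, applied to $f$ on $K$ and to $h$ on $S(f,K)$, shows that $x^*$ solves~\eqref{BEP}.

The right-hand side of~\eqref{star} tends to $0$. If $\inf\lambda_k>0$, the sequences~\eqref{two} themselves therefore have nonpositive upper limits, and the same argument applies to any cluster point.

(iv) Write $\omega=(\omega_1,\dots,\omega_r)$ and $\theta=(\theta_1,\dots,\theta_r)$. Let $\Lambda=\{m\in\Z^r:m\cdot\omega\text{ is summable}\}$. Since $\Z^r/\Lambda$ is torsion free, the annihilator $H$ of $\Lambda$ in $(\R/2\pi\Z)^r$ is a compact connected subgroup. For $m\in\Lambda$, the function $m\cdot\theta$ converges. So the cluster points of $\theta$ modulo $2\pi$ lie in a single coset of $H$.

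Functions of different orders of magnitude are linearly independent. Hence there is $m_0\notin\Lambda$ with $m_0\cdot\omega=O(m\cdot\omega)$ for all $m\notin\Lambda$, unless $r=0$. By~\eqref{vdC}, the means of $e^{im\cdot\theta}$ with respect to $|m_0\cdot\omega|\,d\tau$ tend to $0$ for every $m\notin\Lambda$. By Weyl's criterion, the corresponding occupation measures of $\theta$ converge to the Haar measure of the coset. Thus every point of the coset is a cluster point of $\theta$, and of $\{\theta^k\}$ because $\theta^{k+1}-\theta^k\to0$. With~\eqref{form}, this proves the first assertion. The second holds because each $\theta_j^k$ tends to infinity with vanishing increments.
\end{proof}

{\it Remark 5.2.}
\begin{itemize}
\item[(a)] If $K$ is compact, the spaces $V_\omega$ depend neither on $x^0$ nor on $d$. All sequences generated by the algorithm then converge in one and the same rotating frame.
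\item[(b)] In convex minimization, where $\psi_t(x,y)=\Phi_t(y)-\Phi_t(x)$, we always have $r=0$. Indeed, for a cycle with $\omega>0$, take $w=z(t)+Y(\varphi-\pi/2)$ in the definition of $F_t$ and average over $\varphi=0,\pi/2,\pi,3\pi/2$. This gives $C_t(\Gamma)\ge\omega\|v\|^2/2$. So a summable cost and $v^\infty\ne0$ force $\omega$ to be summable.
\end{itemize}

\subsection{The penalty sequences which guarantee convergence}

We use a theorem of Miller~\cite{Miller}: the globally subanalytic sets and the real power functions generate an o-minimal structure, in which every definable function that is not eventually zero is asymptotic to $ct^p$ for some $c\ne0$ and $p\in\R$. Put
\[
a_*=\liminf_{k\to\infty}\frac{\log\eps_k}{\log k}\in[0,\infty].
\]
For $p>0$ we have
\begin{equation}\label{series}
\sum_k\eps_k^{-p}<\infty\quad\text{if }pa_*>1,\qquad\sum_k\eps_k^{-p}=\infty\quad\text{if }pa_*<1 .
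\end{equation}
The second statement holds because the terms are nonincreasing and $k\eps_k^{-p}$ does not tend to $0$.

\begin{corollary}\label{cor}
Let $K$, $f$ and $h$ be globally subanalytic (for instance, semialgebraic), let $\ell$ be a power function, and let $\{x^k\}$ be a proximal sequence.
\begin{description}
\item[(i)] If $a_*=0$ or $a_*=\infty$, then $\{x^k\}$ converges to a solution of~\eqref{BEP}.
\item[(ii)] If $\eps_k=(k+1)^a$ and $\lambda_k=\lambda(k+1)^{-b}$, with $a,\lambda>0$ and $b\le1$, then
\[
\frac1{\log N}\sum_{k<N}\frac{x^k}{k+1}
\]
converges to a solution of~\eqref{BEP}.
\end{description}
\end{corollary}

\begin{proof}
We apply Theorem~\ref{main} in Miller's structure. For each $j\le r$ there is $p_j\in\R$ with $\lambda_k\omega_j(\eps_k)\asymp\eps_k^{-p_j}$. By~\eqref{window} and~\eqref{series}, $p_j>0$ and $\frac12\le p_ja_*\le1$. In case (i) this is impossible, so $r=0$. In case (ii) it shows that $\rho(t)=t^{(b-1)/a}$ is $O(\omega_j)$ for all $j$. Since $\lambda_k\rho(\eps_k)=\lambda/(k+1)$, parts (ii) and (iii) of the theorem apply.
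\end{proof}

For example, let $A$ and $B$ be monotone, Lipschitz and semialgebraic on a compact convex semialgebraic set. Apply the extragradient method, with a small constant step, to $A+B/\log(k+2)$. By Remark 5.1(b) and Corollary~\ref{cor}(i), its iterates converge to a solution of the hierarchical variational inequality with lower level $A$ and upper level $B$.

Finally, we show that the condition on $a_*$ is necessary and that tori of every dimension occur.

\begin{theorem}\label{iff}
Assume \textup{(P1)}, $\lambda_k\asymp1$ and $d(x,y)=\frac12\|x-y\|^2$. The following are equivalent.
\begin{description}
\item[(i)] In every dimension, for all semialgebraic $f,h$ satisfying \textup{(L1)--(L4)} on a compact convex set $K$, and for all $x^0\in K$, Algorithm~\ref{alg} converges to a solution of~\eqref{BEP}.
\item[(ii)] $a_*=0$ or $a_*=\infty$.
\end{description}
If $0<a_*<\infty$, then for each $r\ge1$ there is a problem in $\R^{2r+1}$, with polynomial $f$ and a linear upper level objective, for which the cluster points of the iterates form a torus of dimension $r$.
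\end{theorem}

\begin{proof}
By Corollary~\ref{cor}, it remains to prove the last assertion. Choose positive integers $q$ and $m$ with $a_*q<m<a_*(2q-1)$; this is possible once $a_*(q-1)>1$. Choose rationally independent $\kappa_1,\dots,\kappa_r\in(0,1]$. Put $J=\operatorname{diag}(i\kappa_1,\dots,i\kappa_r)$ and $M=(2m+3q)^2$. On
\[
K=\{(\xi,s)\in\C^r\times\R:\ \|\xi\|\le1,\ 0\le s\le1\}\subset\R^{2r+1},
\]
define
\[
A(\xi,s)=\big(s^{m+q}J\xi+s^{m+2q-1}\xi,\ Ms^m\big),\qquad B=(0,-\eps_0M).
\]
With the real inner product, let $f(x,y)=\langle A(x),y-x\rangle$ and $h(x,y)=\langle B,y-x\rangle$. The quadratic form of the derivative of $A$ at $(\xi,s)\in K$, evaluated at $(\xi',s')$, is at least
\[
s^{m+2q-1}\|\xi'\|^2-(2m+3q)s^{m+q-1}\|\xi'\||s'|+Mms^{m-1}|s'|^2\ \ge\ 0 .
\]
So $A$ is monotone, and (L1)--(L4) hold.

Start from $(\xi^0,1)\in K$, where no coordinate of $\xi^0$ vanishes. The equation $x^{k+1}+\lambda_k(\eps_kA(x^{k+1})+B)=x^k$ reads
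\[
s_{k+1}+\lambda_kM(\eps_ks_{k+1}^m-\eps_0)=s_k,\qquad\xi_j^{k+1}=\frac{\xi_j^k}{1+\delta_k+i\kappa_j\alpha_k},
\]
where $\alpha_k=\lambda_k\eps_ks_{k+1}^{m+q}$ and $\delta_k=\lambda_k\eps_ks_{k+1}^{m+2q-1}$. By induction, it has a solution with $(\eps_0/\eps_k)^{1/m}\le s_{k+1}\le s_k$. This solution lies in $K$, so it is the iterate of Algorithm~\ref{alg}.

Since $s_k-s_{k+1}\to0$, we have $\eps_ks_{k+1}^m\to\eps_0$. Therefore $\alpha_k\asymp\eps_k^{-q/m}$ and $\delta_k\asymp\eps_k^{-(2q-1)/m}$. By~\eqref{series}, $\sum\alpha_k=\infty$ and $\sum(\delta_k+\alpha_k^2)<\infty$. Hence each $\xi_j^k\exp(i\kappa_j\sum_{l<k}\alpha_l)$ has a nonzero limit. Since $\alpha_k\to0$ and $s_k\to0$, Kronecker's theorem shows that the cluster points form a product of $r$ circles.
\end{proof}

{\it Remark 5.3.} The logarithmic means in Corollary~\ref{cor}(ii) cannot be replaced by arithmetic means. In the construction above, take $r=\kappa_1=\lambda_k=1$, $\eps_k=k+1$ and $m=q=2$. Then $\alpha_k\sim1/k$ and $\delta_k\sim k^{-3/2}$, so $\xi^k$ again approaches a circle. Moreover, $\xi^k/\xi^N-(k/N)^{-i}\to0$, uniformly for $k/N$ in compact subsets of $(0,1]$. Thus $N^{-1}\sum_{k<N}\xi^k=\xi^N/(1-i)+o(1)$, which does not converge.

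\subsubsection{Routines in a hierarchical organization}

For the task allocation model of~\cite{BCLSS}, with semialgebraic payoffs, a compact set of allocations and steps $\lambda_k\asymp1$, these results have the following reading.
\begin{itemize}
\item[a)] Successive allocations always become more and more alike, and they approach the set of hierarchical equilibria. This need not produce a routine. The only alternative is an ever slower rotation of the allocation among equilibria, around a fixed equilibrium.
\item[b)] A routine is guaranteed if the leader's weight grows more slowly than every power of time, or faster than every power. It is not guaranteed by any power law.
\end{itemize}

\end{document}
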